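# An Exact Characterization of the Cost Regions of Finite Constrained POMDPs with Multiple Cooperative Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which sets of expected discounted cost vectors are achievable in finite decentralized constrained POMDPs. For models with rational data and joint randomization, they are exactly the non-empty compact convex sets that have a rational affine hull and can be generated to accuracy $\epsilon$ in nondeterministic time polynomial in $1/\epsilon$. For real data, the condition on the hull disappears and the algorithm may read $O(\log(1/\epsilon))$ digits of a fixed real number. Without joint randomization, the same characterization holds for Pareto frontiers, with convexity removed. Two agents who cannot signal to each other suffice, at any prescribed discount factor. The proof turns probabilistically checkable proofs into an exact penalty that a finite Markov chain can charge. As consequences, we identify all possible optimal values of rational models, realize any efficiently computable Lipschitz duality-gap profile, and obtain one fixed model whose dual function is NEXP-hard to evaluate.

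## I. Introduction

The theory of constrained Markov decision processes (MDPs) rests on one geometric fact. With finitely many states and actions, the discounted cost vectors that a single, fully informed agent can achieve form a polytope [2], [3]. Strong duality and the piecewise-linear dependence of the optimal cost on the budget both follow from it.

In a cooperative multi-agent constrained POMDP (MA-C-POMDP), several agents act on different partial observations of the state. Khan and Subramanian [1] proved that strong duality still holds if the team may draw its policy-profile from a joint lottery. For a finite model, this reflects the fact that the achievable cost vectors form a compact convex set.

Which compact convex sets take the place of polytopes? The answer determines what structure, beyond convexity, a primal-dual method can rely on. It also bears on whether a finite decentralized problem can always be rewritten as a finite centralized one. This paper answers the question completely.

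### A. Related Work

*1) Single-Agent Settings:* For finite POMDPs with memoryless policies, the occupation measures form a semialgebraic set [4]. With history-dependent policies, comparing the discounted value exactly with a threshold is undecidable [5], although the value can be approximated by truncating the horizon.

*2) Multi-Agent Settings:* The common-information approach [6] reduces a team problem to a finite POMDP when private information stays bounded, as under delayed sharing. The occupation measures generated by different kinds of randomization are compared in [7]. Without joint randomization, the duality gap can be positive [7], [8]. Finite-horizon planning is NEXP-complete [9] and is also hard to approximate [10]. In these hardness results the model is part of the input. None of these works describes the cost regions that a fixed finite model can have.

*3) Realization Theorems and Proof Systems:* Our theorem is of the same kind as the characterizations of first-order spectra [11] and of the entropies of multidimensional shifts of finite type [12]. Nondeterministic approximation of real numbers goes back to Ko [13]. Hardness for one fixed model, with the precision as input, was proved for lattice Hamiltonians in [14]. Feige and Shamir [15] showed that a finite-state verifier with two provers can check arbitrary computations.

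We borrow the following tools: short probabilistically checkable proofs (PCPs) [16]–[18], the logical normal form of Fagin and Grädel [19], [20], the clause-versus-variable test [21], the use of routing networks in PCPs [22], and the binary-search test for sortedness [23].

### B. Contribution

Theorem 1 gives necessary and sufficient conditions for a set to be the cost region of a finite MA-C-POMDP. Apart from a bound on computational complexity, and a rationality condition when the data are rational, compactness and convexity are the only restrictions. In this sense the theorem is a converse to [1]. It also shows that the class of regions depends neither on the discount factor nor on the number of agents, once there are two.

The difficulty is that one finite model must realize the set *exactly*. We let a policy spell out the digits of a point, together with proofs that the point is near the set at every scale. A false digit at position $n$ can gain about $2^{-n}$. The proof for that scale has length $2^{Cn}$, so a direct local check, as in the tiling reduction of [9], may catch the lie with probability only $2^{-Cn}$. We construct a single finite Markov chain that catches it with probability of order at least $2^{-n/2}$, for all $n$ at once.

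Corollaries 1–3 derive the consequences for duality gaps, optimal values and planning. In particular, unless PSPACE = NEXP, some finite two-agent model has a dual function that no finite single-agent POMDP with rational data reproduces, whatever its size.

### C. Organization

Sections II and III set up the model and the optimization problem. Section IV proves the characterization, Section V derives its consequences, and Section VI concludes. Appendix A states the three cited results used in the construction. Appendix B proves a local test on the hypercube.

### D. Notation

- $[n]=\{1,\dots,n\}$ and $\xi_{1:n}=(\xi_1,\dots,\xi_n)$. The set of finite words over $\Gamma$ is $\Gamma^*$.
- Vector inequalities are coordinate-wise, and $\mathbf 1$ is the all-ones vector. For $R\subseteq\mathbb R^m$, we write $R^\uparrow=R+\mathbb R^m_{\ge0}$.
- $\|\cdot\|$ is the maximum norm. Distances, including Hausdorff distances, refer to it. The Euclidean norm is $\|\cdot\|_2$.
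- E and NE are the classes of languages decidable in deterministic and nondeterministic time $2^{O(n)}$, respectively.

## II. Model

We use the model of [1] with all spaces finite. A *finite model* with $N$ agents and $K\ge0$ constraints has the following components. Throughout, $m=K+1$.

- **States, Observations and Actions:** The finite spaces are $\mathcal S$, $\mathcal O=\prod_{\nu=0}^N\mathcal O^{(\nu)}$ and $\mathcal A=\prod_{\nu=1}^N\mathcal A^{(\nu)}$. At time $t$, agent $\nu$ sees the common observation $O_t^{(0)}$ and its private observation $O_t^{(\nu)}$, and then chooses $A_t^{(\nu)}$.
- **Transition-law:** $(S_1,O_1)$ has law $P_1$. Given the past, $(S_{t+1},O_{t+1})$ has law $P(\cdot\mid S_t,A_t)$.
- **Immediate-costs:** The function $f=(c,d):\mathcal S\times\mathcal A\to\mathbb R\times\mathbb R^K$ lists the objective cost and the constraint costs.
- **Policy-Profiles:** A behavioral policy maps an agent's past observations and actions to a distribution on its actions. In a behavioral profile $u$, the agents randomize independently. A pure policy is deterministic, and can be written as a function of the agent's observations alone.
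- **Discounted Costs:** For a discount factor $\alpha\in(0,1)$,
$$J(u)=\mathbb E^{u}\Big[\sum_{t\ge1}\alpha^{t-1}f(S_t,A_t)\Big]\in\mathbb R^m .$$

A finite model is *rational* if $\alpha$ and all entries of $P_1$, $P$ and $f$ are rational. It has *uncontrolled observations* if the observations are generated by a component of the state whose evolution does not depend on the actions. In such a model the agents cannot signal to each other.

## III. Optimization Problem

Let $\mathcal R_{\rm pure}$ and $\mathcal R_{\rm beh}$ be the sets of vectors $J(u)$ for pure and behavioral profiles. Let $\mathcal R_{\rm mix}$ be the set of vectors $\int J\,d\mu$, where $\mu$ is a joint lottery over behavioral profiles.

The map $J$ is a uniform limit of polynomials in the action probabilities. It is therefore continuous in the product topology, and $\mathcal R_{\rm pure}$ and $\mathcal R_{\rm beh}$ are compact. Each agent can draw in advance an action for each of its histories. Hence a behavioral profile is equivalent to *independent* lotteries over pure policies; see also [7, Theorem 3]. It follows that
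$$\mathcal R_{\rm pure}\subseteq\mathcal R_{\rm beh}\subseteq\mathcal R_{\rm mix}=\operatorname{conv}\mathcal R_{\rm pure}.\tag{1}$$

Write cost vectors as $x=(x_0,x_{1:K})$. For a budget $b\in\mathbb R^K$, the optimal value is
$$V(b)=\min\{x_0:\ x\in\mathcal R_{\rm mix},\ x_{1:K}\le b\},$$
with $\min\emptyset=\infty$. The value $V_{\rm beh}(b)$ without joint randomization is defined in the same way from $\mathcal R_{\rm beh}$. Its epigraph is $\mathcal R_{\rm beh}^\uparrow$, so describing that set is the same as describing $V_{\rm beh}$.

For $\lambda\in\mathbb R^K_{\ge0}$, the *dual function* is
$$g(\lambda)=\min\{x_0+\langle\lambda,x_{1:K}\rangle:\ x\in\mathcal R_{\rm mix}\}.$$
Strong duality [1, Theorem 1] states that
$$V(b)=\sup_{\lambda\ge0}\{g(\lambda)-\langle\lambda,b\rangle\}.\tag{2}$$
By (1), $g$ does not depend on the kind of randomization. Thus $V_{\rm beh}-V$ is the duality gap for behavioral profiles.

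## IV. Characterization of Cost Regions

**Definition 1 (Certifiable Sets).** A non-empty compact set $R\subseteq\mathbb R^m$ is *certifiable with advice* if there are a finite alphabet $\Theta$, a sequence $\theta^\star\in\Theta^{\mathbb N}$ and a nondeterministic Turing machine with the following property. On input $\theta^\star_{1:n}$, the machine runs in time $2^{O(n)}$, and the rational points output by its accepting branches form a set $R_n$ within Hausdorff distance $2^{-n}$ of $R$. The set is *certifiable* if this holds with $|\Theta|=1$, so that the only input is $n$.

By adding a clock, we may assume that the time bound holds on all inputs of length $n$. Both notions are preserved by non-expansive rational affine maps.

**Remark 1.** The condition is mild. A compact convex set with non-empty interior is within Hausdorff distance $O(2^{-n})$ of its points in $2^{-n}\mathbb Z^m$, for large $n$. It is therefore certifiable whenever those points can be recognized in time $2^{O(n)}$. The Euclidean unit ball is an example.

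**Theorem 1 (Cost Regions of Finite Models).** *Let $m\ge1$.*

*(a) A subset of $\mathbb R^m$ equals $\mathcal R_{\rm mix}$ for some finite model if and only if it is non-empty, compact, convex and certifiable with advice.*

*(b) It equals $\mathcal R_{\rm mix}$ for some rational model if and only if it is non-empty, compact, convex and certifiable, and its affine hull is spanned by rational points.*

*(c) A subset of $\mathbb R^m$ equals $\mathcal R_{\rm beh}^\uparrow$ for some finite model if and only if it equals $R^\uparrow$ for a non-empty compact set $R$ that is certifiable with advice. The same holds for rational models and certifiable sets.*

*(d) In each case the model can be chosen with two agents, uncontrolled observations, and any prescribed discount factor (a rational one for rational models). In (a) and (b), it can also be chosen with $\mathcal R_{\rm pure}=\mathcal R_{\rm mix}$.*

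The models are built from one-round games whose questions are emitted by a Markov chain.

**Definition 2 (Query Games).** A *query game* has two players and the following data.

- A finite Markov chain $(Z_s)_{s\ge1}$ with rational initial and transition probabilities. It reaches a set of terminal states at an almost surely finite time $\tau$.
- Two maps $\omega^1,\omega^2$ from states to a finite alphabet $\Lambda\cup\{\#\}$, both equal to $\#$ on terminal states. The *question* of player $\nu$ is the part of $\omega^\nu(Z_1)\omega^\nu(Z_2)\cdots$ before the first $\#$.
- Finite answer sets, a finite non-empty set $Y$ of *openings*, and a vector-valued terminal cost $\varphi$.

A strategy maps each word in $\Lambda^*$ to an answer. A strategy of player 2 also fixes an opening $y\in Y$. The cost of a strategy pair is $\mathbb E\,\varphi(y,Z_\tau,a^1,a^2)$, where $a^\nu$ is the answer of player $\nu$ to its question. If $|Y|=1$, the game has *no opening*.

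Let $R\subseteq[0,1]^m$ be certifiable with advice $\theta^\star$, and put $\Gamma=\{0,1\}^m\times\Theta$. For a sequence $\xi$ with letters $\xi_i=(\delta_i,\theta_i)\in\Gamma$, set
$$x(\xi)=\sum_i2^{-i}\delta_i .$$
The same formula defines $x(y)$ for a finite word $y$. Call $\xi\in\Gamma^{\mathbb N}$ *valid* if $x(\xi)\in R$ and $\theta=\theta^\star$. Every point of $R$ equals $x(\xi)$ for some valid $\xi$.

Let $\mathrm{dig}(i)$ be the word consisting of a reserved tag followed by $i$ zeros. We use games with answer sets $\Gamma^q$ for player 1 and $\Gamma$ for player 2. A strategy of player 2 then defines a sequence $\xi$, where $\xi_i$ is its answer to $\mathrm{dig}(i)$. Likewise, a strategy of player 1 defines $\xi'$, where $\xi'_i$ is the first entry of its answer to $\mathrm{dig}(i)$.

**Definition 3 (Penalty Games).** A *penalty game* for $R$ is such a game, with no opening and with terminal cost $(\varphi_x,\varphi_p)\in\mathbb R^m\times\mathbb R$, that has the following properties for some rational $\kappa>0$. Write $p=\mathbb E\varphi_p$.

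- **(P1)** Every strategy pair has $\mathbb E\varphi_x=x(\xi)$ and $p\le1$.
- **(P2)** Every strategy pair has $p\ge\kappa\operatorname{dist}(x(\xi),R)^{1/2}$ and $p\ge\kappa\|x(\xi)-x(\xi')\|$.
- **(P3)** Every valid sequence is the sequence $\xi$ of some strategy pair with $p=0$.

*Proof of Theorem 1.* Necessity in (a)–(c) follows from Section III and Lemma 2. For sufficiency, Lemma 4 provides a penalty game for $R$, with rational costs if $R$ is certifiable. Lemma 3 converts any query game into a model of the kind described in (d), in which pure policies have the same costs as the corresponding strategies. It remains to choose the game.

*Sufficiency in (a) and (b).* Let $R$ satisfy the stated conditions. If $R$ is a point, use a constant terminal cost. Otherwise, some coordinate projection maps the affine hull of $R$ bijectively onto a Euclidean space. Its inverse is affine, and is rational in case (b). A rational contraction and translation then move the image into the unit cube. These maps can be undone by composing the terminal cost with an affine map. We may therefore assume that $R\subseteq[0,1]^m$ contains a closed ball of radius $r>0$ about a rational point $x^\circ$.

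Take a penalty game for $R$, and choose $n_0$ with
$$2^{-n_0}+2^{-n_0/2}/\kappa\le r.\tag{3}$$
Let $Y$ be the finite set of length-$n_0$ prefixes of valid sequences. Modify the game as follows.

Player 2 opens with some $y\in Y$. The chain remembers whether the question of player 2 is $\mathrm{dig}(i)$ for some $i\le n_0$, and if so, for which $i$. In that case the answer is replaced by $y_i$. The terminal cost is $\varphi_x+\varphi_p\,(x^\circ-x(y))$.

A strategy pair of the new game acts like a pair of the penalty game with $\xi_{1:n_0}=y$, and all such pairs arise. With $x=x(\xi)$, its cost is
$$x+p\,(x^\circ-x(y)).\tag{4}$$
By (P3), every point of $R$ is such a cost.

Conversely, we show that (4) always lies in $R$. If $p=0$, this follows from (P2). Suppose $p>0$, and let $\bar x$ be a point of $R$ nearest to $x$. Since $y$ is a prefix both of $\xi$ and of a valid sequence, $\|x-x(y)\|\le2^{-n_0}$ and $\|x-\bar x\|\le2^{-n_0}$. By (P2),
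$$\|x-\bar x\|\le2^{-n_0/2}\|x-\bar x\|^{1/2}\le2^{-n_0/2}p/\kappa .$$
The cost (4) equals
$$(1-p)\,\bar x+p\Big[x^\circ+(x-x(y))+\frac{1-p}{p}(x-\bar x)\Big].$$
By (3), the bracket is within distance $r$ of $x^\circ$, so it belongs to $R$. As $p\le1$ and $R$ is convex, the cost belongs to $R$. Hence $\mathcal R_{\rm pure}=R$, and (1) gives $\mathcal R_{\rm mix}=R$.

*Sufficiency in (c).* After a positive rational scaling and a rational translation, assume $R\subseteq[0,1]^m$. Take a penalty game for $R$, and use the terminal cost $\varphi_x+(3/\kappa)\varphi_p\mathbf 1$. By (P3), $R\subseteq\mathcal R_{\rm beh}$.

A behavioral profile gives independent random strategies for the two players. Thus $X=x(\xi)$ and $X'=x(\xi')$ are independent. Let $\tilde X$ be a copy of $X$ that is independent of both. Then
$$\mathbb E\|X-\mathbb EX\|\le\mathbb E\|X-\tilde X\|\le2\,\mathbb E\|X-X'\|\le2\,\mathbb Ep/\kappa .$$
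Since $\operatorname{dist}(X,R)\le1$, (P2) also gives $\operatorname{dist}(X,R)\le p/\kappa$. Therefore
$$\operatorname{dist}(\mathbb EX,R)\le3\,\mathbb Ep/\kappa .$$
The cost of the profile is $\mathbb EX+(3/\kappa)(\mathbb Ep)\mathbf 1$, which consequently lies in $R^\uparrow$. So $\mathcal R_{\rm beh}^\uparrow=R^\uparrow$.

These constructions also establish (d). ∎

**Lemma 2 (Necessary Conditions).** *For a finite model, $\mathcal R_{\rm beh}$ and $\mathcal R_{\rm mix}$ are certifiable with advice. For a rational model they are certifiable, and their affine hull is spanned by rational points.*

*Proof.* Choose $T=O(n)$ so that truncating $J$ after time $T$ changes it by at most $2^{-n-1}$. Each coordinate of the truncated cost is a sum of $2^{O(n)}$ products. Each product has one entry of $f$ and $O(n)$ factors in $[0,1]$: copies of $\alpha$, entries of $P_1$ and $P$, and action probabilities. So, for a large enough integer $C$, changing each factor by at most $2^{-Cn}$ changes the sum by at most $2^{-n-1}$.

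The machine guesses a probability vector with denominator $2^{Cn}$ at each of the $2^{O(n)}$ individual histories of length at most $T$. It outputs the truncated cost, computed from the first $Cn$ binary places of the data. The $i$th advice letter contains places $C(i-1)+1,\dots,Ci$ of each of the finitely many data. Integer parts are built into the machine. For rational data, the machine computes these digits itself.

For $\mathcal R_{\rm mix}$, the machine guesses $m+1$ profiles and a vector of weights in the same way. This suffices by Carathéodory's theorem.

In a rational model, a pure profile that eventually repeats one fixed joint action has rational cost, because its continuation cost solves a nonsingular rational linear system. Such costs are dense in $\mathcal R_{\rm pure}$, so by (1) they span the affine hull. ∎

**Lemma 3 (From Query Games to Finite Models).** *For every query game and $\alpha\in(0,1)$, there is a finite two-agent model with discount factor $\alpha$ and uncontrolled observations that has the following property. Each pure policy of agent $\nu$ determines a strategy of player $\nu$, every strategy arises in this way, and corresponding pairs have the same cost. The model is rational if $\alpha$ and $\varphi$ are.*

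*Proof.* By adding two flags to the chain, assume that each output remains $\#$ after its first $\#$. Make terminal states absorbing, remove unreachable states, and add a non-terminal start state $Z_0$ that leads to the law of $Z_1$. Choose $B$ so that, from every state, the probability of being non-terminal after $B$ steps is at most $\alpha/2$.

The model runs the chain in blocks of $B$ steps. Its state holds the current block, the opening, and the answers given so far. At time 1 the block is just $Z_0$, both agents see a fixed symbol, and the action of agent 2 specifies the opening.

Suppose the current block ends in a non-terminal state $z$. Let $\Pr(\zeta\mid z)$ be the probability that the chain next produces the block $\zeta$. The model draws $\zeta$ with probability
$$\begin{cases}\Pr(\zeta\mid z)/\alpha&\text{if }\zeta\text{ ends in a non-terminal state},\\ \Pr(\zeta\mid z)/2&\text{if }\zeta\text{ ends in a terminal state}.\end{cases}$$
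Each case has total mass at most $1/2$. The remaining mass goes to a cost-free absorbing state with a fixed observation.

Agent $\nu$ observes the $B$ symbols $\omega^\nu(\zeta)$. Its action in the first period in which it sees $\#$ specifies its answer. When a block ends in a terminal state, the opening and both answers are available from the state and the current actions. The model then charges $(2/\alpha)\varphi$ and moves to the absorbing state. All other costs are zero. The blocks evolve independently of the actions.

When an agent answers, its observation history is the initial symbol followed by its question, padded with $\#$'s. This history and the question determine each other, which gives the correspondence between policies and strategies.

Finally, consider a path of the chain that terminates in block $j$. Its probability in the model is its original probability times $\alpha^{-(j-1)}/2$. It is charged $(2/\alpha)\varphi$ at time $j+1$, with discount $\alpha^j$. The factors $\alpha^{-(j-1)}/2$, $2/\alpha$ and $\alpha^j$ multiply to one, so the costs agree. ∎

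**Lemma 4 (Existence of Penalty Games).** *Every $R\subseteq[0,1]^m$ that is certifiable with advice has a penalty game. If $R$ is certifiable, the terminal costs can be taken rational.*

*Proof.* Identify $\Theta$ with $\{0,\dots,H-1\}$. Let $L\subseteq\Gamma^*$ consist of the words $\xi_{1:n}$ for which the machine of Definition 1, run on $\theta_{1:n}$, has an output within $2\cdot2^{-n}$ of $x(\xi_{1:n})$. Then $L\in\mathrm{NE}$.

Call $\xi_{1:n}$ *good* if it lies in $L$ and $\theta_{1:n}=\theta^\star_{1:n}$. We have $\|x(\xi)-x(\xi_{1:n})\|\le2^{-n}$. Hence all non-empty prefixes of a valid sequence are good, and
$$\xi_{1:n}\text{ good}\ \Longrightarrow\ \operatorname{dist}(x(\xi),R)\le4\cdot2^{-n}.\tag{5}$$

To check the advice, we encode it in finitely many real numbers. Put $\beta_i=\frac1{10}\left(\frac9{10}\right)^{i-1}$, and choose $M$ with $H\sum_{l\ge1}(9/10)^{lM}\le1/2$. Let $\mathbf e_i$ be the unit vector of $\mathbb R^M$ indexed by $i$ modulo $M$, and define
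$$\psi(\theta)=\sum_i\beta_i\theta_i\mathbf e_i,\qquad\psi^\star=\psi(\theta^\star).$$
If $\theta$ and $\tilde\theta$ first differ at position $i$, then
$$\beta_i/2\le\|\psi(\theta)-\psi(\tilde\theta)\|_2\le10H\beta_i .\tag{6}$$
The lower bound comes from coordinate $i$ modulo $M$. The upper bound uses $\sum_{j\ge i}\beta_j=10\beta_i$.

The game chooses one of three branches, each with probability $1/3$.

1. **Readout.** Player 2 is asked $\mathrm{dig}(i)$ with probability $2^{-i}$, and player 1 is asked the empty word. The score is $\delta_i$. Its mean is $x(\xi)$.

2. **Audit.** The game of Lemma 5 is played for $L$. Denote its mean score by $\rho$.

3. **Comparison.** Indices $i$ and $i'$ are drawn independently from $(\beta_j)_{j\ge1}$. Player 2 is asked $\mathrm{dig}(i)$ and player 1 is asked $\mathrm{dig}(i')$. The score is
$$\langle\theta'_{i'}\mathbf e_{i'}-\psi^\star,\ \theta_i\mathbf e_i-\psi^\star\rangle+100H^2\,\mathbb 1\{i=i',\ \xi_i\ne\xi'_{i'}\},$$
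where $\theta'$ is the advice component of $\xi'$.

A finite chain generates the first and third branches, because the indices are geometric. It only needs to remember their residues modulo $M$ and whether they are equal. The word $\mathrm{dig}(i)$ is the same in all branches, so all branches refer to the same sequence $\xi$.

Let $\Delta=\sum_i\beta_i^2\,\mathbb 1\{\xi_i\ne\xi_i'\}$. By the independence of $i$ and $i'$, the mean comparison score is
$$\Pi=\langle\psi(\theta')-\psi^\star,\ \psi(\theta)-\psi^\star\rangle+100H^2\Delta .$$
By (6), $\|\psi(\theta)-\psi(\theta')\|_2^2\le100H^2\Delta$. The inequality $2\langle v',v\rangle\ge\|v\|_2^2-\|v-v'\|_2^2$ then gives
$$\Pi\ge\tfrac12\|\psi(\theta)-\psi^\star\|_2^2+50H^2\Delta\ge0.\tag{7}$$

Let $\varphi_x$ be three times the score in the first branch, and zero in the others. Let $\varphi_p$ be $3\epsilon$ times the score in the other two branches, and zero in the first. Then $p=\epsilon(\rho+\Pi)$. The scores are bounded, so (P1) holds for a small rational $\epsilon>0$. If $H=1$, then $\psi^\star=0$ and all costs are rational.

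For (P3), take a valid $\xi$ and the pair from Lemma 5(a). Player 1 is never asked a digit in the audit, so we may also arrange $\xi'=\xi$. Then $\rho=\Pi=0$.

For (P2), note that $\beta_i^2\ge2^{-i/2}/100$. If $\xi$ and $\xi'$ first differ at $i$, then
$$\|x(\xi)-x(\xi')\|\le2^{1-i}\le200\Delta\le4\Pi\le4p/\epsilon .$$
It remains to bound $\operatorname{dist}(x(\xi),R)$. If all non-empty prefixes of $\xi$ are good, it is zero by (5). Otherwise, let $n\ge1$ be the least length of a prefix that is not good. The distance is then at most $8\cdot2^{-n}$: this is (5) for $n>1$, and is trivial for $n=1$. There are two cases.

- If $\xi_{1:n}\notin L$, Lemma 5(b) gives $\rho\ge\kappa_02^{-n/2}$.
- If $\theta_{1:n}\ne\theta^\star_{1:n}$, then (6) and (7) give $\Pi\ge\beta_n^2/8\ge2^{-n/2}/800$.

So (P2) holds for any positive rational $\kappa\le\frac\epsilon3\min\{\kappa_0,1/800\}$. ∎

**Lemma 5 (A Finite-State Audit for NE).** *Let $|\Gamma|\ge2$ and let $L\subseteq\Gamma^*$ belong to NE. There is a query game with no opening, answer sets $\Gamma^q$ and $\Gamma$, and terminal cost in $\{0,1\}$, in which player 1 is never asked a word $\mathrm{dig}(i)$. For some $\kappa_0>0$, its expected cost $\rho$ has the following properties.*

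*(a) If all non-empty prefixes of a sequence lie in $L$, then it is the sequence $\xi$ of a strategy pair with $\rho=0$.*

*(b) For every strategy pair and every $n\ge1$, if $\xi_{1:n}\notin L$ then $\rho\ge\kappa_02^{-n/2}$.*

*Proof.* Apply Proposition 4 of Appendix B to $L$, obtaining $C$, $e$ and the predicate $\mathrm{Check}$. As in that appendix, $w^{\oplus i}$ is the binary word $w$ with bit $i$ flipped, and $w^{<i}$ is $w$ with bit $i$ and all later bits set to zero.

*Step 1: Constraints on boundedly many variables.* Suppose every binary word $w$, of any length $\ell\ge1$, carries a label $F(w)\subseteq[\ell]^e$. Given $\xi$, associate with $w$ the structure $\mathfrak A_w$ on $[\ell]$ with relations
$$W=\{i:w_i=1\},\qquad X_\gamma=\{i:\xi_i=\gamma\}\quad(\gamma\in\Gamma),\qquad F(w),$$
$$F^\oplus=\{(i,\mathbf j):\mathbf j\in F(w^{\oplus i})\},\qquad F^<=\{(i,\mathbf j):\mathbf j\in F(w^{<i})\}.$$
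Accept this structure if $C$ does not divide $\ell$, or if $\mathrm{Check}$ holds at $w$ for the input $\xi_{1:\ell/C}$. This can be decided in polynomial time from the structure alone.

Proposition 2 gives finitely many new relation symbols $G$ and a fixed quantifier-free formula $\chi(i_1,\dots,i_k)$ with the following property. The structure $\mathfrak A_w$ is accepted exactly when the new symbols have interpretations $G(w)$ that make $\chi$ true on all of $[\ell]^k$.

We regard the digits $\xi_i$, and all entries of all relations $F(v)$ and $G(v)$, as *variables*. Each takes values in $\Gamma$. Entries of relations are read through a fixed map from $\Gamma$ onto the two truth values.

A *clause* is a pair $(w,\mathbf i)$ with $\mathbf i\in[\ell]^k$. It asserts $\chi(\mathbf i)$ in $\mathfrak A_w$ expanded by the relations $G(w)$. The atoms of $\chi$ involving $W$, equality, successor or the endpoints depend only on the clause. Each remaining atom reads one variable. Let $q$ be the number of these remaining atoms; we may assume $q\ge1$.

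*Step 2: Names.* Encode a binary word $v$ with a tuple of positions $\mathbf j$ as the word whose $s$th letter is $(v_s,\{l:j_l=s\})$. We call the indices $l$ *marks*. The name of the entry $\mathbf j$ of $F(v)$ or $G(v)$ is this encoding, preceded by a tag for the relation symbol. Clauses are named in the same way, with their own tag. The name of $\xi_i$ is $\mathrm{dig}(i)$. Each variable has exactly one name, and distinct variables have distinct names.

For each of the $q$ atoms, a finite-state device converts the name of a clause, letter by letter, into the name of the variable that the atom reads:

- For $F$ or $G$, it copies the bits and keeps and renumbers the relevant marks.
- For $F^\oplus$, it does the same, and flips the bit at the atom's first argument.
- For $F^<$, it does the same, and writes zero bits from the first argument onward.
- For $X_\gamma$, it writes zeros up to and including the marked position, and then $\#$.

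In each case it starts with the appropriate tag. A finite automaton reading the clause name also evaluates all atoms that depend only on the clause.

*Step 3: The game.* Fix a rational $\eta\in(0,1)$ with
$$(1-\eta)^{(k+1)C}\ge2^{-1/4}.\tag{8}$$
The chain draws $j\in[q]$ uniformly. Independently of $j$, it generates the name of a clause. After the tag, each letter contains a fair bit, and each mark not yet placed is placed with probability $\eta$. After each letter, if all $k$ marks have been placed, the chain terminates with probability $\eta$. Every clause with $|w|=\ell$ has probability at least
$$2^{-\ell}\eta^{k+1}(1-\eta)^{(k+1)\ell}.\tag{9}$$

Player 1 is asked the name of the clause, and answers with values for its $q$ variables. Player 2 is asked the name of the $j$th variable. The cost is 1 if the answer of player 1 falsifies $\chi$, or if its $j$th entry differs from the answer of player 2. Otherwise the cost is 0. By Step 2, a finite chain can emit both questions and remember everything needed to compute this cost from the answers.

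*Step 4: Verification.* For (a), use the labelings of Proposition 4(i) at lengths $Cn$, and arbitrary labelings at other lengths. Every $\mathfrak A_w$ is accepted, so the relations $G(w)$ can be chosen to satisfy every clause. If both players answer according to this assignment, then $\rho=0$.

For (b), the strategy of player 2 assigns a value to every variable. Let $\xi_{1:n}\notin L$ and $\ell=Cn$. By Proposition 4(ii), at least $2^\ell\ell^{-e}$ of the structures $\mathfrak A_w$ with $|w|=\ell$ are not accepted. For each of them, the assignment falsifies at least one clause $(w,\mathbf i)$.

On such a clause, the answer of player 1 either falsifies $\chi$ or differs from the assignment in some entry. Since $j$ is independent of the clause, the conditional expected cost is at least $1/q$. By (8) and (9),
$$\rho\ge\frac{\eta^{k+1}\,2^{-n/4}}{q\,(Cn)^e}\ge\kappa_02^{-n/2}$$
for a constant $\kappa_0>0$. ∎

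## V. Consequences for Duality and Planning

**Corollary 1 (Value Functions and Duality Gaps).** *Let $h:[0,1]^K\to\mathbb R$ be Hölder continuous and non-increasing in each coordinate. Suppose it can be computed within $2^{-n}$, at points with $n$-bit coordinates, in time $2^{O(n)}$. Then there is a rational two-agent model for which, on $[0,1]^K$, $V_{\rm beh}$ equals $h$ and $V$ equals the convex envelope of $h$.*

*Proof.* The set $R=\{(h(b),b):b\in[0,1]^K\}$ is certifiable: guess $b$ to $O(n)$ bits and evaluate $h$. Theorem 1(c) gives a model with $\mathcal R_{\rm beh}^\uparrow=R^\uparrow$. Hence $V_{\rm beh}(b)=\min_{b'\le b}h(b')=h(b)$.

By (1), $V(b)$ is the least value of $\sum_ip_ih(b^i)$ over convex combinations with $\sum_ip_ib^i\le b$. The points $b^i$ can be raised inside the cube until equality holds, and this does not increase the objective. So $V$ is the convex envelope. ∎

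For example, let $\gamma:[0,1]\to\mathbb R_{\ge0}$ be Lipschitz, computable in the above sense, and zero at both endpoints. Take $h(b)=\gamma(b)-lb$, where the integer $l$ exceeds the Lipschitz constant. Then $V(b)=-lb$, and the duality gap for behavioral profiles is exactly $\gamma(b)$. In particular, the budgets in $[0,1]$ with no gap can form the middle-thirds Cantor set.

**Corollary 2 (Optimal Values).** *Consider rational models with rational budgets, and let $v\in\mathbb R$.*

*(a) The number $v$ is the optimal value of a problem satisfying Slater's condition if and only if some nondeterministic machine, on input $n$, runs in time $2^{O(n)}$ and has its smallest output within $2^{-n}$ of $v$. Each such $v$ already occurs with no constraints.*

*(b) If Slater's condition is not required, then $v$ is an optimal value if and only if it is the limit of a non-decreasing computable sequence of rationals. One constraint suffices.*

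Here Slater's condition means that $x_{1:K}<b$ for some $x\in\mathcal R_{\rm mix}$.

*Proof.* (a) Under Slater's condition, the convex function $V$ is finite near $b$, and hence Lipschitz there. Certify $\mathcal R_{\rm mix}$ to accuracy $\epsilon$, and output $x_0$ whenever the generated point satisfies $x_{1:K}\le b+\epsilon\mathbf 1$. The smallest output lies between $V(b+2\epsilon\mathbf 1)-\epsilon$ and $V(b)+\epsilon$. Taking $\epsilon=2^{-n-O(1)}$ proves necessity.

Conversely, fix an integer $v'\ge v+1$. The interval $[v,v']$ is certifiable: run the machine on input $n+2$, and guess a multiple of $2^{-n-2}$ between its output and $v'$. Apply Theorem 1(b) with $m=1$.

(b) By Lemma 2, $g$ is computable. By (2) and the continuity of $g$, the value $V(b)$ is the supremum of $g(\lambda)-\langle\lambda,b\rangle$ over rational $\lambda\ge0$. This gives the required sequence.

Conversely, let $v_k\uparrow v$. By repeating terms, assume that $v_k$ is computable in time polynomial in $k$. With $v'$ as above, the set
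$$R=\big([v,v']\times\{0\}\big)\cup\bigcup_{k\ge1}\big([v_k,v']\times\{2^{-k}\}\big)$$
is compact. It is certifiable, because the segments with $k\le n+1$ approximate it within $2^{-n-1}$. The model given by Theorem 1(c) has $V(0)=v$. ∎

**Corollary 3 (Planning in a Fixed Model).**

*(a) There is one rational two-agent model, with one constraint, for which it is NEXP-hard to compute $g(\lambda)$ within $\epsilon$, given rationals $\lambda$ and $\epsilon$ in binary. The same holds for $V(b)$, even at budgets satisfying Slater's condition.*

*(b) Unless PSPACE = NEXP, no rational single-agent model has the same dual function as this model.*

*(c) The following statement is equivalent to E = NE: every rational model has an algorithm that approximates $g$ on $[0,1]^K$ within $\epsilon$, in time polynomial in $1/\epsilon$ and the input length. The algorithm and the polynomial may depend on the model.*

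*Proof.* Let $A\subseteq\mathbb N$ belong to NE, with integers written in binary. Put
$$T=\{0,1\}\cup\{1/j:j\in A\},\qquad R=\{(t^2,-t):t\in T\}.$$
The compact set $R$ is certifiable. The machine outputs the point for $t=0$ or $t=1$, or guesses $j\le2^n$, verifies that $j\in A$, and outputs the point for $t=1/j$. In the model given by Theorem 1(c),
$$g(2/j)=\operatorname{dist}(1/j,T)^2-1/j^2\qquad(j\ge2).\tag{10}$$
The squared distance is zero if $j\in A$, and is at least $(j+1)^{-4}$ otherwise.

By (2) and (10), $V(-1/j)\ge1/j^2+\operatorname{dist}(1/j,T)^2$, with equality if $j\in A$. The point $(1,-1)$ is strictly feasible at this budget. So approximating either $g(2/j)$ or $V(-1/j)$ within $(j+1)^{-4}/3$ decides whether $j\in A$.

(a) By padding, NE contains an NEXP-complete set. Take it as $A$.

(b) In a rational single-agent model, $g(\lambda)$ is approximated within $\epsilon$ by backward induction on the history tree of depth $O(\log(1/\epsilon))$. A depth-first evaluation with unnormalized beliefs uses polynomial space. If the dual functions agreed, $A$ would belong to PSPACE.

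(c) If the algorithms exist, then (10) decides an arbitrary $A\in\mathrm{NE}$ in time polynomial in $j$. Hence E = NE.

Conversely, suppose E = NE, and let the sets $R_n$ certify $\mathcal R_{\rm mix}$. The pairs $(1^n,x)$ with $x\in2^{-n}\mathbb Z^m$ and $\operatorname{dist}(x,R_n)\le2^{-n}$ form a language in NE, and hence in E. Test the $2^{O(n)}$ grid points of a bounding box, and minimize $x_0+\langle\lambda,x_{1:K}\rangle$ over those that pass. This gives $g(\lambda)$ within $O(2^{-n})$. ∎

## VI. Conclusion

We characterized the cost regions of finite discounted MA-C-POMDPs, and their Pareto frontiers when joint randomization is unavailable. Up to a bound on nondeterministic complexity, the compactness and convexity behind strong duality are the only properties that all these regions share. Any guarantee that uses more, such as smoothness or a finite centralized reformulation, needs further assumptions on the model.

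The models constructed here are large and specially designed, and the theorem makes no claim about typical models. We leave open the corresponding characterization for a single agent, and the description of $\mathcal R_{\rm beh}$ itself rather than its upward closure.

## Appendix A. Helpful Facts and Results

**Proposition 1 (Short PCPs; [17], [18, Theorem 1.1], with time bound $2^{O(n)}$).** *Let $L\in\mathrm{NE}$. There is a verifier that takes an input $z$ of length $n\ge1$ and a random string $r$ of $O(n)$ bits, and runs in time polynomial in $n$. From $(z,r)$ it computes $Q=\mathrm{poly}(n)$ addresses in a binary proof. It then reads the bits at these addresses and accepts or rejects. If $z\in L$, some proof is accepted for every $r$. If $z\notin L$, every proof is rejected for at least half of the strings $r$.*

**Proposition 2 (Universal Normal Form; [19], [20]).** *Let $\mathcal K$ be a polynomial-time decidable class of structures with universes $[\ell]$, $\ell\ge1$, over a fixed finite relational vocabulary. There are finitely many new relation symbols and a quantifier-free formula $\chi(i_1,\dots,i_k)$ with the following property. A structure belongs to $\mathcal K$ if and only if the new symbols can be interpreted so that $\chi$ holds on all of $[\ell]^k$. The atoms of $\chi$ are old and new relation symbols applied to variables, and statements of the forms $i=j$, $j=i+1$, $i=1$ and $i=\ell$.*

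This is contained in Grädel's theorem that existential second-order Horn logic captures polynomial time on successor structures. The constants for the endpoints are replaced here by guarded universal variables.

**Proposition 3 (Beneš Routing; [24]).** *Let $(d_1,\dots,d_{2\ell-1})=(1,2,\dots,\ell,\dots,2,1)$. Every permutation of $\{0,1\}^\ell$ is a composition $\sigma_{2\ell-1}\circ\dots\circ\sigma_1$ of permutations, where $\sigma_s$ changes no coordinate other than $d_s$.*

## Appendix B. A Local Test on the Hypercube

For $w\in\{0,1\}^\ell$ and $i\in[\ell]$, let $w^{\oplus i}$ be $w$ with bit $i$ flipped, and let $w^{<i}=w_1\cdots w_{i-1}0\cdots0\in\{0,1\}^\ell$. A *labeling* assigns to each $w$ a set $F(w)\subseteq[\ell]^e$, or equivalently a string of $\ell^e$ bits. The *view* at $w$ consists of $w$, $F(w)$, and the labels $F(w^{\oplus i})$ and $F(w^{<i})$ for all $i\in[\ell]$.

**Proposition 4.** *Let $L\in\mathrm{NE}$. There are integers $C\ge2$ and $e\ge1$, and a polynomial-time predicate $\mathrm{Check}$ of an input word and a view, such that the following hold for every word $z$ of length $n\ge1$, with $\ell=Cn$.*

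*(i) If $z\in L$, some labeling passes $\mathrm{Check}$ at every $w\in\{0,1\}^\ell$.*

*(ii) If $z\notin L$, every labeling fails $\mathrm{Check}$ at $2^\ell\ell^{-e}$ or more vertices.*

*Proof.* Take the verifier of Proposition 1. By repeating queries and adding unused random bits, assume that $Q=2^a$ with $a\ge1$, and that $r$ has length $\ell-a$, where $\ell=Cn$ for a constant $C\ge2$. Write each vertex as $w=(r,j)$, where $j\in\{0,1\}^a$ indexes a query. Let $\mathrm{adr}_j(r)$ be the address of that query.

A *packet* is a pair consisting of an address and a bit. The label of $w$ has the following fixed-length fields:

- a list $\mathrm{ans}(w)$ of $Q$ bits;
- packets $P_0(w),\dots,P_{2\ell-1}(w)$;
- packets $\mathrm{key}_1(w),\dots,\mathrm{key}_\ell(w)$.

Choose $e$ so that, for all $n$, these fields fit in $\ell^e$ bits and $4\ell Q\le\ell^e$. At $w=(r,j)$, the predicate $\mathrm{Check}$ tests three conditions.

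1. **Acceptance.** The verifier accepts $z$ with random string $r$ and answers $\mathrm{ans}(r,0^a)$. Moreover, $P_0(w)=(\mathrm{adr}_j(r),\mathrm{ans}_j(r,0^a))$.

2. **Routing.** For each $s\in[2\ell-1]$, the multisets $\{P_s(w),P_s(w^{\oplus d_s})\}$ and $\{P_{s-1}(w),P_{s-1}(w^{\oplus d_s})\}$ are equal.

3. **Order.** For each $i\in[\ell]$, compare $P_{2\ell-1}(w)$ with $\mathrm{key}_i(w^{<i})$. Either the two packets are equal, or $w_i=0$ and the first has a strictly smaller address, or $w_i=1$ and the first has a strictly larger address.

Since $(r,0^a)=w^{<\ell-a+1}$, these conditions depend only on $z$ and the view. They can be tested in polynomial time.

(i) Take a proof that is always accepted, and fill in $\mathrm{ans}$ and $P_0$ from it. Packets with equal addresses are then equal. By Proposition 3, the packets can be routed so that the addresses of $P_{2\ell-1}(w)$ are non-decreasing in the lexicographic order of $w$. Let $P_s$ record the packets after stage $s$. Finally, set
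$$\mathrm{key}_i(w)=P_{2\ell-1}(w_1\cdots w_{i-1}10\cdots0).$$
All three conditions hold everywhere.

(ii) Fix a labeling, and let $\mathcal B$ be the set of vertices where $\mathrm{Check}$ fails. For each $s$, define a permutation $\sigma_s$ on each pair $\{w,w^{\oplus d_s}\}$ separately. If the two multisets in condition 2 agree, choose the identity or the swap so that $P_s(\sigma_s(v))=P_{s-1}(v)$ for both vertices $v$ of the pair. Otherwise, choose the identity.

Call $w$ *intact* if the $2\ell$ vertices
$$w,\quad\sigma_1(w),\quad\dots,\quad\sigma_{2\ell-1}\circ\dots\circ\sigma_1(w)$$
all avoid $\mathcal B$. Each of these maps is a permutation, so at most $2\ell|\mathcal B|$ vertices are not intact. If $w$ is intact, its initial packet $P_0(w)$ is the final packet at the end of its path, and that vertex passes condition 3.

Now let $v\ne v'$ pass condition 3 and have final packets with the same address. Let $i$ be the first coordinate where they differ, say with $v_i=0$ and $v'_i=1$. Both are compared with the same key, because $v^{<i}=v'^{<i}$. The address of this key is both at least and at most their common address. So neither strict inequality in condition 3 holds, and both packets equal the key.

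It follows that initial packets of intact vertices with equal addresses have equal bits. There is therefore a single proof $\pi$ that agrees with all of them. If $(r,j)$ is intact for every $j$, condition 1 shows that the verifier accepts $\pi$ with random string $r$.

Since $z\notin L$, at least half of the $2^\ell/Q$ strings $r$ must have a vertex $(r,j)$ that is not intact. Hence $2\ell|\mathcal B|\ge2^\ell/(2Q)$, and so $|\mathcal B|\ge2^\ell\ell^{-e}$. ∎
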